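# Convex Formulations of Bayesian Inference by Transport Maps: Rigidity, Classification, and a Planar Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference can be carried out by minimizing a KL divergence over a convex set of invertible maps, and optimal transport supplies such sets. We ask whether anything else does. In dimension $d\ge3$, we prove that a convex set of injective maps which approximates every target, and whose solutions depend continuously on the target, performs quadratic optimal transport from one fixed reference variable. No cost function, differential constraint or symmetry is assumed. For a Gaussian prior, we then replace continuity by the requirement that Gaussian targets be reached by linear maps. The closed convex formulations that are exact for log-concave posteriors then consist of Brenier maps, Knothe–Rosenblatt maps or their block hybrids. Finally, the first theorem fails in the plane, where we construct an exact, stable, convex formulation that is not quadratic optimal transport from any reference variable.

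## I. Introduction

A prior $P$ with density $p(x)$ and a likelihood $p(y|x)$ determine the posterior $Q$, with density
$$q(x)=p(x)p(y|x)/\beta_y .$$
A map $S$ that pushes $P$ to $Q$, written $S\#P=Q$, turns independent prior samples into independent posterior samples. It can be sought without knowing $\beta_y$ by minimizing the divergence $D(S\#P\,\|\,Q)$.

Over all diffeomorphisms this problem is not convex. Kim, Mesa, Ma and Coleman [1] restricted it to maps with positive definite Jacobian. For log-concave $Q$ this gives a convex problem, and optimal transport shows that an exact solution survives the restriction. Yet the inference problem contains no transport cost. One might therefore expect many other convex restrictions, some of them simpler. We study whether they exist.

### A. Related work

Inference by transport maps goes back to El Moselhy and Marzouk [2]. The standard alternative to the class in [1] consists of monotone triangular maps [3]. These are limits of optimal maps [4], and conditional optimal maps [5] lie between the two classes. Convex families of maps also underlie Gaussian [6] and mean-field [7] variational inference. These works choose a class and prove that it is convex. We prove converses.

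Ekeland, Galichon and Henry [8] obtain optimal transport from axioms on a risk functional. De Lara and Ganassali [9] compare the known matchings, and [10] studies convexity of the set of maps with one fixed target. We know of no earlier derivation of optimal transport from convexity of the feasible set.

Our proofs borrow several ideas. The passage from non-colliding trajectories to separating half-spaces appears in [11]. The four-point argument of Lemma II.5 is that of Gilboa and Schmeidler [12]. Section II-C adapts the principle that finitely valued monotone maps are cyclically monotone [13], [14]. Section III rests on a theorem of de Seguins Pazzis [15] on spaces of matrices. Section IV combines the geometry of dilation surfaces [16] with a price adjustment in the spirit of matching markets [17].

### B. Optimal transport framework

A map $T$ is *monotone* if $\langle T(x)-T(x'),x-x'\rangle\ge0$. We call it *optimal* if its graph is cyclically monotone off a null set. Given finite second moments, this means that it minimizes the quadratic cost. We use the following facts.

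**(F1)** [18], [19] If $P$ has a density, then for every $Q$ exactly one gradient of a convex function, up to null sets, pushes $P$ to $Q$.

**(F2)** [20] A monotone map on an open convex set has locally bounded variation. A locally uniformly bounded sequence of continuous monotone maps on $\mathbb R^n$ has a subsequence converging a.e. to a monotone map. The convergence is locally uniform if the limit agrees a.e. with a continuous map.

### C. Our contribution

Section II shows that convexity and stability force optimal transport when $d\ge3$. Section III classifies convex formulations for a Gaussian prior, using only log-concave targets and no stability. Section IV constructs the planar exception. Section V discusses what remains open.

## II. General rigidity theorem

### A. Problem setup

Throughout, $P$ has a positive density on $\mathbb R^d$, and $\gamma$ is the standard Gaussian law. Convergence of laws is weak convergence.

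**Definition II.1.** A *formulation* is a convex set $\mathcal C$ of continuous injective maps $\mathbb R^d\to\mathbb R^d$. It defines the problem
$$\boxed{\ \mathbf B(\mathcal C):\qquad \min_{S\in\mathcal C}\ D(S\#P\,\|\,Q).\ }$$
We call $\mathcal C$

- *KL-convex* if this objective is convex on $\mathcal C$ for every log-concave density $q$;
- *exact at $Q$* if $S\#P=Q$ for some $S\in\mathcal C$;
- *universal* if the laws $S\#P$, $S\in\mathcal C$, are dense among all laws;
- *stable at $Q$* if every sequence $S_n\in\mathcal C$ with $S_n\#P\to Q$ converges locally uniformly.

Suppose $\mathcal C$ is universal and stable at $Q$. Interlacing sequences shows that the limit is a single continuous map $S_Q$, with $S_Q\#P=Q$. For every compact $K$ and $\varepsilon>0$, there is then an open neighborhood $\mathcal N$ of $Q$ such that
$$S\in\mathcal C,\quad S\#P\in\mathcal N\quad\Longrightarrow\quad \sup_K|S-S_Q|\le\varepsilon. \tag{1}$$

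**Example II.2.** For $P=\gamma$, the gradients of strictly convex $C^1$ functions form a universal formulation. It is stable wherever the optimal map is continuous. This includes all Gaussian laws, degenerate or not, and all strongly log-concave laws [21]. For another prior, precomposing with a homeomorphism $R$ such that $R\#P=\gamma$ gives a formulation with the same properties.

The next theorem says that a change of reference variable is the only freedom.

**Theorem II.3.** *Let $d\ge3$. Let $\mathcal C$ be a universal formulation that is stable at $N(0,uu^T)$ for every unit vector $u$. Then there is a continuous $R:\mathbb R^d\to\mathbb R^d$, whose law $R\#P$ gives no mass to hyperplanes, with these properties.*

*(i) For all $S\in\mathcal C$ and all $x,x'$, we have $\langle R(x)-R(x'),S(x)-S(x')\rangle\ge0$.*

*(ii) Suppose $S\in\mathcal C$ has convex range and $\mathcal C$ is stable at $Q=S\#P$. Then $R$ is injective off a null set, and $R=\nabla\psi\circ S$ for a convex $C^1$ function $\psi$. Hence $S=T\circ R$ a.e., where $T$ is an optimal map from $R\#P$ to $Q$.*

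The objective of $\mathbf B(\mathcal C)$ plays no role here, so replacing KL by another loss does not avoid the conclusion. We assume the hypotheses of the theorem for the rest of this section.

### B. A hidden reference variable

The limit map for $N(0,uu^T)$ has the form $t_u(x)u$, where $t_u$ is continuous and $t_u\#P=N(0,1)$. In particular, every level set of $t_u$ is null.

The function $t_u(x)$ is jointly continuous. Indeed, let $u_n\to u$. Choose $S_n\in\mathcal C$ within $1/n$ of $t_{u_n}u_n$ on the ball of radius $n$. Then $S_n\#P\to N(0,uu^T)$, so $t_{u_n}\to t_u$ locally uniformly.

**Lemma II.4.** *For $x\ne x'$ there are unit vectors $\xi(x,x')=-\xi(x',x)$ such that*
$$\langle\xi(x,x'),S(x)-S(x')\rangle\ge0\quad\text{for all }S\in\mathcal C, \tag{2}$$
$$\langle\xi(x,x'),u\rangle\ge0\quad\Longrightarrow\quad t_u(x)\ge t_u(x'). \tag{3}$$

*Proof.* The set $\{S(x)-S(x'):S\in\mathcal C\}$ is convex and omits $0$. Separation gives (2). Passing to the limit gives
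$$\langle\xi(x,x'),u\rangle\,(t_u(x)-t_u(x'))\ge0.$$
This proves (3) when the inner product is positive, and continuity in $u$ gives the remaining case. ∎

**Lemma II.5.** *There is a continuous $R$ satisfying Theorem II.3(i) whose law gives no mass to hyperplanes.*

*Proof.* Fix a countable dense set $U$ of unit vectors. Call a pair $x,x'$ *generic* if $t_u(x)\ne t_u(x')$ for all $u\in U$. Almost every pair is generic. On generic pairs, (3) determines $\xi$ uniquely, and compactness of the sphere then shows that $\xi$ is continuous there.

Draw $z_1,z_2,\dots$ independently from $P$ and put $\xi_{ij}=\xi(z_i,z_j)$. Almost surely the sample is dense, all its pairs are generic, and
$$\xi_{ji},\ \xi_{ki},\ \xi_{li}\ \text{ are linearly independent for distinct }i,j,k,l. \tag{4}$$
To see (4), condition on the earlier points and choose $u$ orthogonal to the one or two earlier vectors. This is possible because $d\ge3$. By (3), the next vector is orthogonal to $u$ only if its new point lies in the null set $\{t_u=t_u(z_i)\}$. Fix such a sample.

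*Triangles close.* No $u\in U$ has positive inner product with all of $\xi_{ij},\xi_{jk},\xi_{ki}$, since (3) would contradict genericity. By density, no vector does. Hence $0$ is in the convex hull of these three vectors. They are pairwise independent, so
$$a\xi_{ij}+b\xi_{jk}+c\xi_{ki}=0\quad\text{for some }a,b,c>0. \tag{5}$$

*Construction on the sample.* Put $R_1=0$ and $R_2=\xi_{21}$. By (5), for each $i\ge3$ there is a point $R_i$ such that $R_i-R_1$ and $R_i-R_2$ are positive multiples of $\xi_{i1}$ and $\xi_{i2}$.

Let $i,j\ge3$ be distinct. Both $R_i-R_j$ and $\xi_{ij}$ lie in each of the planes
$$\operatorname{span}(\xi_{i1},\xi_{j1}),\qquad \operatorname{span}(\xi_{i2},\xi_{j2}).$$
These planes differ, since otherwise they would contain $\xi_{21}$, contrary to (4). So the two vectors are parallel. Both are positive combinations of $\xi_{i1}$ and $-\xi_{j1}$. Thus, for all $i\ne j$,
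$$R_i-R_j\ \text{ is a positive multiple of }\xi_{ij}. \tag{6}$$

*Extension.* Let sample points $z_{i_n}$ converge to $x$. For any $u$, choose $z_j$ with $t_u(z_j)>t_u(x)$. By (3) and (6), eventually $\langle u,R_{i_n}\rangle<\langle u,R_j\rangle$. Hence $R_{i_n}$ is bounded.

Suppose two such sequences give different limits $r,r'$. By (4), there are $j,l$ for which $r,r',R_j,R_l$ are affinely independent. Choose $u\in U$ such that $\langle u,R_j\rangle$ and $\langle u,R_l\rangle$ lie strictly between $\langle u,r\rangle$ and $\langle u,r'\rangle$. Then (3) gives $t_u(z_j)=t_u(x)=t_u(z_l)$, contradicting genericity.

So $z_i\mapsto R_i$ extends to a continuous map $R$. Statement (i) follows from (2), (6) and continuity.

*Hyperplanes.* By continuity, $\langle u,R(x)-R(x')\rangle>0$ implies $t_u(x)\ge t_u(x')$. Perturbing $u$ shows that $t_u(x)=t_u(x')$ whenever $R(x)-R(x')$ is nonzero and orthogonal to $u$.

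Given $r$, choose $R_j\ne r$ and $u\perp R_j-r$. The fiber $\{R=r\}$ then lies in a level set of $t_u$, so it is null. Finally, for any unit $u$, the set $\{\langle u,R\rangle=c\}$ lies in the union of one fiber of $R$ and one level set of $t_u$. It is null too. ∎

### C. From monotone maps to optimal maps

*Proof of Theorem II.3(ii).* Here $S=S_Q$. Fix a closed ball $K$ and $\varepsilon>0$. Choose a finitely supported law $Q'$ in the neighborhood given by (1), with distinct atoms $y_1,\dots,y_k$.

Take $S_n\in\mathcal C$ with $S_n\#P\to Q'$. Let $\pi$ be a subsequential limit of the laws of $(x,S_n(x))$, and put
$$A_i=\{x:(x,y_i)\in\operatorname{supp}\pi\}.$$
These closed sets cover $\mathbb R^d$. Every point of $\operatorname{supp}\pi$ is a limit of points $(x_n,S_n(x_n))$. Hence (1) gives
$$|S(x)-y_i|\le\varepsilon\quad\text{on }A_i\cap\operatorname{int}K, \tag{7}$$
and (i) gives constants $c_{ij}$, with $c_{ii}=0$, such that
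$$\langle y_i-y_j,R\rangle\ge c_{ij}\ \text{ on }A_i,\qquad \langle y_i-y_j,R\rangle\le c_{ij}\ \text{ on }A_j. \tag{8}$$

*Injectivity.* Suppose $x,x'\in\operatorname{int}K$ and $R(x)=R(x')$. Unless this value lies on one of the finitely many hyperplanes in (8), the two points belong to the same $A_i$, and then $|S(x)-S(x')|\le2\varepsilon$. Let $K\uparrow\mathbb R^d$ and $\varepsilon\downarrow0$ along a sequence. Since $S$ is injective and $R\#P$ gives no mass to hyperplanes, $R$ is injective off a null set.

*Vanishing circulation.* By invariance of domain, the range of $S$ is open and $M=R\circ S^{-1}$ is continuous. By (i), $M$ is monotone.

Take a two-dimensional rectangle $\Delta$ in the range of $S$, with sides parallel to coordinate axes, on whose boundary $M$ has finite variation $V$. By (F2) and slicing, almost every such rectangle has finite $V$. Choose $K$ with $S^{-1}(\Delta)\subset\operatorname{int}K$.

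The compact sets $B_i=S(A_i)\cap\Delta$ cover $\Delta$. In any sufficiently fine triangulation of $\Delta$, all the $B_i$ that meet a given triangle have a common point, by compactness. Label each vertex $v$ with an index $i(v)$ such that $v\in B_{i(v)}$. Give the oriented edge $vv'$ the value $c_{i(v')i(v)}$.

By (8), this value equals $\langle y_{i(v')}-y_{i(v)},M(z)\rangle$ at any common point $z$ of the two sets. The edge values are therefore antisymmetric and sum to zero around each triangle. They also sum to zero around the boundary cycle $v_1,v_2,\dots$ of $\Delta$. Using (8) again,
$$\sum_l\langle y_{i(v_{l+1})}-y_{i(v_l)},M(v_l)\rangle\le0 .$$
By (7) and summation by parts,
$$\sum_l\langle v_{l+1}-v_l,M(v_l)\rangle\le\varepsilon V .$$

Refine the triangulation, let $\varepsilon\to0$, and use both orientations. This gives $\oint_{\partial\Delta}\langle M,dy\rangle=0$. By continuity the same holds for every rectangle parallel to the axes. Thus $M=\nabla\psi$ on the convex range of $S$, and $\psi$ is convex because $M$ is monotone. The inverse of a cyclically monotone graph is cyclically monotone, which gives the last assertion. ∎

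## III. Convex formulations of Bayesian inference

Triangular maps escape Theorem II.3 because they are not stable at all rank-one Gaussians. We now give a classification that includes them.

### A. Problem setup

Let $P=\gamma$, in any dimension. Let $\mathcal Q$ consist of the laws with density $e^{-V}$, where $V$ is smooth and $\nabla^2V$ lies between two positive multiples of $I$. Call a map $S$ *regular* if it is injective and $C^1$, its Jacobian $J_S$ is everywhere invertible, and $\mathbb E(|S|^2+\|J_S\|_F^2)<\infty$.

Given block sizes $d_1+\dots+d_k=d$, let $\mathcal L$ be the space of block lower triangular matrices with symmetric diagonal blocks. Let $\mathcal T\subset\mathcal L$ be the relatively open cone in which these blocks are positive definite. A map with Jacobian in $\mathcal T$ has the form
$$T(x)=\big(\nabla_{x_1}\phi_1(x_1),\ \nabla_{x_2}\phi_2(x_1,x_2),\ \dots,\ \nabla_{x_k}\phi_k(x_1,\dots,x_k)\big), \tag{9}$$
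with $\phi_j$ convex in $x_j$. One block gives Brenier maps, and $d$ blocks give Knothe–Rosenblatt maps. Each such class is KL-convex, because $\log\det$ is concave on $\mathcal T$. By (F1), applied block by block, the target determines the map.

**Theorem III.1.** *Let $\mathcal C$ be a KL-convex formulation of regular maps. Suppose that*

*(a) $\mathcal C$ is exact at every $Q\in\mathcal Q$;*

*(b) every nondegenerate centered Gaussian is reached by a linear map in $\mathcal C$;*

*(c) every regular map that is a locally uniform limit of members of $\mathcal C$ belongs to $\mathcal C$.*

*Then there are block sizes, an invertible matrix $B$ and an orthogonal matrix $O$ such that every $S\in\mathcal C$ equals $B\circ T\circ O$ with $T$ of the form (9).*

Up to linear coordinates, there are thus at most $2^{d-1}$ possible solution maps $Q\mapsto S_Q$. We do not assume that $\mathcal C$ is defined by a pointwise constraint.

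### B. Gaussian posteriors

We use the following algebraic result.

**(F3)** [15], [22] Suppose no member of a linear space of real $d\times d$ matrices has a nonzero real eigenvalue. Then the space has dimension at most $d(d-1)/2$. If equality holds, the space is conjugate to the space of block lower triangular matrices, for some block sizes, with arbitrary subdiagonal blocks and diagonal blocks $P_jA_j$. Here $A_j$ ranges over the skew-symmetric matrices, and the fixed matrices $P_j$ satisfy $z^TP_jz\ne0$ for $z\ne0$.

**Lemma III.2.** *Let $\mathcal K$ be a convex set of invertible matrices on which $\log|\det|$ is concave. Suppose every positive definite matrix is $MM^T$ for some $M\in\mathcal K$. Then $\mathcal K=B\mathcal TO$ for some block sizes, invertible $B$ and orthogonal $O$.*

*Proof.* After multiplying on the left, we may assume that $I$ is in the relative interior of $\mathcal K$. The affine hull $L$ of $\mathcal K$ is a linear space, since $0\in\overline{\mathcal K}$. Concavity gives
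$$\operatorname{tr}X^2\ge0\quad(X\in L),\qquad \log\det M\le\operatorname{tr}M-d\quad(M\in\mathcal K). \tag{10}$$
So $L$ contains no nonzero skew-symmetric matrix. Therefore
$$L^\perp=\{Y:\operatorname{tr}(YX)=0\text{ for all }X\in L\}$$
has dimension at least $d(d-1)/2$.

Suppose $Y\in L^\perp$ and $Yu=u$ for a unit vector $u$. Choose $M\in\mathcal K$ with $MM^T=I+\rho uu^T$. Then
$$\operatorname{tr}M=\operatorname{tr}\big((I-Y)M\big)\le\sqrt d\,\|(I-Y)M\|_F=\sqrt d\,\|I-Y\|_F .$$
Since $\det M=\sqrt{1+\rho}$, this contradicts (10) for large $\rho$.

The equality case of (F3) therefore applies to $L^\perp$. Taking annihilators, $L$ is conjugate to the space of block lower triangular $X$ with every $X_{jj}P_j$ symmetric. As $I\in L$, each $P_j$ is symmetric, and hence definite. Change its sign if necessary and conjugate by $P_j^{1/2}$. We obtain $L=C\mathcal LC^{-1}$ for some invertible $C$.

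The segment from $I$ to any member of $\mathcal K$ consists of invertible matrices, so $\mathcal K\subset C\mathcal TC^{-1}$. The map $M\mapsto MM^T$ is injective on this cone. Indeed, $MM^T=M'M'^T$ makes $(M+M')^{-1}(M-M')$ skew-symmetric, while its spectrum is real. Hence $\mathcal K=C\mathcal TC^{-1}$.

Finally, write $C^{-1}=\Lambda O$ with $\Lambda$ lower triangular and $O$ orthogonal. If $\Lambda_0$ is the block diagonal part of $\Lambda$, then $\mathcal T\Lambda=\Lambda_0^{-T}\mathcal T$. ∎

This already classifies restrictions of the kind used in [1].

**Corollary III.3.** *Let $\mathcal K$ be a convex set of invertible matrices on which $\log|\det|$ is concave. Suppose every nondegenerate centered Gaussian is reached by a regular map whose Jacobian lies everywhere in $\mathcal K$. Then $\mathcal K=B\mathcal TO$.*

*Proof.* Let $S\#\gamma=N(0,\Sigma)$, and put $M=\mathbb EJ_S=\mathbb E[S(x)x^T]\in\mathcal K$. Projection onto linear functions gives $MM^T\preceq\Sigma$. Jensen's inequality gives
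$$\log|\det M|\ge\mathbb E\log|\det J_S|=\tfrac12\log\det\Sigma .$$
So $MM^T=\Sigma$, and Lemma III.2 applies. ∎

*Remark 1.* The condition $J_S\succ0$ in [1] must therefore include symmetry. If only the symmetric part is constrained, small rotations are feasible and preserve $\gamma$, and both convexity and uniqueness fail.

### C. Log-concave posteriors

**Lemma III.4.** *Let $F$ be continuous and nondecreasing, let $|u|=1$, and put $m(b)=F(\langle u,b\rangle)u$. If $m_n$ are continuous monotone maps with $m_n\#\gamma\to m\#\gamma$, then $m_n\to m$ locally uniformly.*

*Proof.* Let $|b|\le r$. If $|b'|\ge2r$ and $b'$ makes an angle of at most $\pi/6$ with $m_n(b)$, monotonicity gives $|m_n(b)|\le2|m_n(b')|$. The set of such $b'$ has Gaussian measure bounded below in terms of $r$. Tightness therefore bounds $m_n$ locally uniformly.

Any subsequential limit in (F2) equals $t(b)u$ a.e. Monotonicity makes $t$ a nondecreasing function of $\langle u,b\rangle$, and its law identifies that function as $F$. Now (F2) gives locally uniform convergence. ∎

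*Proof of Theorem III.1.* Apply KL-convexity to $Q=N(0,\rho^2I)$ and let $\rho\to\infty$. This shows that $\mathbb E\log|\det J_S|$ is concave on $\mathcal C$. By (b) and Lemma III.2, we may change coordinates so that the linear maps in $\mathcal C$ are exactly $\mathcal T$.

*Step 1: triangularity.* Let $S=(S_1,\dots,S_k)\in\mathcal C$. We show by induction that $S_j$ depends only on $x_1,\dots,x_j$ and is monotone in $x_j$.

Suppose the first nonzero block of $z=x-x'$ is $z_j$. Then
$$\mathcal Tz=\{y:\ y_i=0\text{ for }i<j,\ \ \langle y_j,z_j\rangle>0\}.$$
For $M\in\mathcal T$ the map $(S+M)/2$ is injective,so $S(x')-S(x)\notin\mathcal Tz$. The first $j-1$ blocks of this difference vanish by induction. Hence $\langle S_j(x)-S_j(x'),z_j\rangle\ge0$, whatever the later blocks are. Letting $z_j\to0$ along each direction shows that $S_j$ does not depend on those blocks.

The diagonal Jacobian blocks are invertible, and the fibers of a continuous monotone map are convex. So $S_j$ is also injective in $x_j$.

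*Step 2: gradient directions are feasible.* Fix $j$, and assume inductively that the first $j-1$ blocks of every member of $\mathcal C$ have the form (9). Write $x=(a,b,c)$ with $b=x_j$. Let $W$ be the span of the fields
$$w(x)=\big(0,\ f(a,\langle u,b\rangle)u,\ 0\big),\qquad f\in C_c^\infty,\quad |u|=1. \tag{11}$$
We claim that $M+sw\in\mathcal C$ for every $M\in\mathcal T$, every $w\in W$, and all sufficiently small $s>0$.

For a field (11), put $F(a,t)=t+\varepsilon f(a,t)$. Let $Q_\delta$ be the image of $\gamma$ under
$$x\mapsto\big(a,\ F(a,\langle u,b\rangle)u+\delta(I-uu^T)b,\ \delta c\big).$$
For small fixed $\varepsilon$, we have $Q_\delta\in\mathcal Q$ for all $\delta>0$. Indeed, the potential of $(a,F)$ is a compactly supported $C^2$-small perturbation of the Gaussian potential, and the other coordinates are independent Gaussians.

By (a), some $S^\delta\in\mathcal C$ reaches $Q_\delta$. Its first $j-1$ blocks are the identity, by (F1). For $i\ge j$, the monotone map $S_i^\delta(x_1,\dots,x_{i-1},\cdot)$ pushes $\gamma$ to the corresponding conditional law of $Q_\delta$. By continuity, this holds for every value of the earlier blocks.

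Apply Lemma III.4 with $\delta\to0$, along arbitrary convergent sequences of the earlier blocks. It shows that $S^\delta\to A+\varepsilon w$ locally uniformly, where $A=\operatorname{diag}(I,uu^T,0)\in\mathcal L$.

Now let $w=\sum_{l=1}^nw_l$ be a sum of fields (11), with matrices $A_l$ and a common $\varepsilon$. For small $\lambda>0$,
$$M'=\frac{M-\lambda\sum_lA_l}{1-n\lambda}\in\mathcal T,\qquad
M+\lambda\varepsilon w=(1-n\lambda)M'+\lambda\sum_l(A_l+\varepsilon w_l).$$
This map is regular for small $\lambda$, so (c) proves the claim.

*Step 3: there are no other directions.* Let $S\in\mathcal C$, $w\in W$ and $v=S+w$. For small $s>0$, both $M+2sw$ and $M+2sS$ lie in $\mathcal C$. The latter is a convex combination of $S$ and $M/(1-2s)$. Thus $M+sv\in\mathcal C$.

Take $M=\operatorname{diag}(\rho I,I,\rho I)$. By Step 1, the real parts of the eigenvalues of $M^{-1}J_v$ are bounded below. Since $J_v\in L^2$, we may differentiate the concave function
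$$s\mapsto\mathbb E\log\det(I+sM^{-1}J_v)$$
twice at $0^+$. This gives $\mathbb E\operatorname{tr}[(M^{-1}J_v)^2]\ge0$. The Jacobian is block triangular, so letting $\rho\to\infty$ yields
$$\mathfrak q(v_j):=\mathbb E\operatorname{tr}\big[(\partial_bv_j)^2\big]\ge0. \tag{12}$$

Powers of linear forms span all polynomials in $b$. After a cutoff, the middle blocks of fields in $W$ therefore approximate every polynomial gradient $\nabla_bh(a,b)$ in the Gaussian Sobolev norm. So (12) holds for $v_j=S_j-\nabla_bh$.

Write $\nabla^*v=\langle b,v\rangle-\operatorname{div}_bv$. For polynomial fields, Gaussian integration by parts gives
$$\mathfrak q(v)=\mathbb E(\nabla^*v)^2-\mathbb E|v|^2 .$$
Expand $S_j=\sum v_{mn}$ by Hermite degree $m$ in $a$ and $n$ in $b$. Put
$$g_{mn}=\frac{\nabla_b\nabla^*v_{mn}}{n+1},\qquad \sigma_{mn}=v_{mn}-g_{mn}.$$
Then $\nabla^*\sigma_{mn}=0$. Distinct degrees are orthogonal for $\mathfrak q$, and the expansion converges in the Sobolev norm. Hence, as $N\to\infty$,
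$$0\le\mathfrak q\Big(S_j-\sum_{m,n\le N}g_{mn}\Big)=-\sum_{m,n\le N}\mathbb E|\sigma_{mn}|^2+o(1).$$
Every $\sigma_{mn}$ vanishes. Thus $\partial_bS_j$ is symmetric, and it is positive definite by Step 1. This completes the induction. ∎

## IV. Results in the plane

In the proof of Theorem II.3, the construction of $R$ required a third dimension. This restriction is necessary.

**Theorem IV.1.** *For $d=2$ and $P=\gamma$, there is a universal KL-convex formulation $\mathcal C$ with these properties.*

*(i) Every law with a positive continuous density is reached by a homeomorphism of the plane in $\mathcal C$.*

*(ii) $\mathcal C$ is stable at every rank-one centered Gaussian, and at every law with a positive, strictly log-concave density.*

*(iii) Suppose $R$ is measurable and, for every nondegenerate Gaussian $Q$,*
$$\langle R(x)-R(x'),S_Q(x)-S_Q(x')\rangle\ge0\quad\text{for a.e. pair }x,x'.$$
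*Then $R$ is a.e. constant.*

The maps will be locally gradients of convex functions, in a reference coordinate that is rescaled after each turn around the origin. The four subsections below give the proof.

### A. Construction

Fix $\kappa>0$ and identify the plane with $\mathbb C$. For $x=re^{i\alpha}$, put
$$Z=e^{\kappa\alpha}x .$$
A *chart* is a closed half-plane $|\alpha-\alpha_0|\le\pi/2$, with this choice of $\alpha$. The map $Z$ sends it homeomorphically onto itself. Any two points lie in a common chart.

A *potential* is a continuous function $f$ with $f(0)=0$ such that $\phi=e^{\kappa\alpha}f$ is a convex function of $Z$ on every chart. Increasing $\alpha$ by $2\pi$ multiplies $\phi$ and $Z$ by the same factor. Hence
$$S_f=\nabla_Z\phi$$
is well defined a.e.

Let $\Gamma_f(x)$ be the set of vectors that are subgradients of $\phi$ at $x$ in every chart containing $x$. For $x\ne0$ this is the usual local subdifferential. In a common chart,
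$$\langle y-y',Z(x)-Z(x')\rangle\ge0\qquad\big(y\in\Gamma_f(x),\ y'\in\Gamma_f(x')\big). \tag{13}$$

If $\Gamma_f(x)$ and $\Gamma_f(x')$ meet for $x\ne x'$, then $\phi$ is affine on the segment between the two points. The vectors lying in two different sets $\Gamma_f(x)$ form a Lebesgue null set. This follows from a.e. differentiability of Legendre transforms, applied on countably many bounded parts of charts.

Let $\mathcal C$ consist of the continuous injective maps that agree a.e. with some $S_f$. For such a map, (13) is strict when $x\ne x'$, since equality would make the gradient constant on a segment. Convex combinations therefore remain injective, and $\mathcal C$ is a formulation.

**Lemma IV.2.** *If $S_{f_n}\#\gamma\to Q$, then a subsequence of $f_n$ converges locally uniformly to a potential $f$ with $S_f\#\gamma=Q$. If $S_f$ has a continuous version, the gradients along this subsequence converge locally uniformly.*

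*Proof.* Let $y\in\Gamma_{f_n}(x)$. Suppose $|x'|\ge2e^{\kappa\pi}|x|$ and $x'$ makes an angle of at most $\pi/6$ with $y$. In a common chart, $Z(x')-Z(x)$ makes an angle of at most $\pi/3$ with $y$. So (13) gives $|y|\le2|S_{f_n}(x')|$.

As in Lemma III.4, tightness bounds the subgradients locally uniformly. The Arzelà–Ascoli theorem gives a limiting potential $f$, and the gradients converge a.e.

If $x_n\to x$ and $y_n\in\Gamma_{f_n}(x_n)$, every limit point of $y_n$ belongs to $\Gamma_f(x)$, by the subgradient inequality. When $S_f$ is continuous, all these sets are singletons. At the origin this follows from $f(x)=\langle S_f(0),x\rangle+o(|x|)$. Locally uniform convergence follows. ∎

The same argument shows that each $\Gamma_f$ has nonempty values, is locally bounded and has a closed graph.

### B. Existence

**Lemma IV.3.** *Every law on the plane is $S_f\#\gamma$ for some potential $f$.*

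*Proof.* By Lemma IV.2, it suffices to treat $Q=\sum_{j=1}^kq_j\delta_{y_j}$, with distinct $y_j$ and $q_j>0$.

Choose a positive continuous $2\pi$-periodic function $E$ with $E(\theta)=e^{-\kappa\theta}$ for $|\theta|\le\pi/2$. Choose $L$ so that $\gamma(|x|\ge L\min E)<\min_jq_j$. For $c\in\operatorname{conv}\{y_j\}$ and $s\in[0,L]^k$, write $y_j-c=\rho_je^{i\beta_j}$ and set
$$\ell_0=0,\qquad \ell_j(x)=\rho_j\big[r\cos(\alpha-\beta_j)-s_jE(\alpha-\beta_j)\big],$$
$$f(x)=\langle c,x\rangle+\max_{0\le j\le k}\ell_j(x),\qquad f(0)=0 .$$
On the chart centered at $\alpha_0$, choose $\beta_j$ within $\pi$ of $\alpha_0$. Then
$$e^{\kappa\alpha}(\ell_j)_+=\big(\langle y_j-c,Z\rangle-\rho_js_je^{\kappa\beta_j}\big)_+ .$$
So $f$ is a potential. Almost everywhere, $S_f=y_j$ where $\ell_j$ is maximal with $j\ge1$, and $S_f=c$ where $\ell_0$ is maximal.

Let $\mathfrak m(c,s)$ be the set of mass vectors $(m_0,\dots,m_k)$ obtained by sharing each $x$ among its maximizing indices. It is the subdifferential at $a=0$ of $\mathbb E\max_j(\ell_j+a_j)$. This function is convex in $a$ and jointly continuous in $(a,c,s)$, including where $\rho_j=0$. Thus $\mathfrak m$ has nonempty convex values and a closed graph.

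Kakutani's theorem gives $(c,s,m)$ with $m\in\mathfrak m(c,s)$ and
$$s_j=\operatorname{proj}_{[0,L]}(s_j+m_j-q_j),\qquad c=c+\sum_j(q_j-m_j)_+(y_j-c).$$
The last update stays in the convex hull because its coefficients sum to at most one.

If $m_j>q_j$, then $s_j=L$. By the choice of $L$, this forces $y_j=c$.

Let $J=\{j:m_j<q_j\}$. For $j\in J$ we have $s_j=0$, so $\ell_j(x)=\langle y_j-c,x\rangle$ and
$$\sum_{j\in J}(q_j-m_j)\ell_j=0 .$$
Suppose some $j\in J$ has $y_j\ne c$. Then $\max_l\ell_l>0$ off a line. Thus $m_0=0$, and $m_l=0$ whenever $y_l=c$. It follows that $m_l\le q_l$ for all $l\ge1$, with strict inequality on $J$. This contradicts $\sum m_l=1$.

Therefore $m_j=q_j$ whenever $y_j\ne c$. All remaining mass is sent to $c$, so $S_f\#\gamma=Q$. ∎

### C. Regularity

We use the planar regularity theorem for the Monge–Ampère equation; see [23]. A convex function on an open planar convex set is strictly convex and $C^1$ if its Monge–Ampère measure lies locally between two positive multiples of area.

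*Proof of Theorem IV.1(i).* Let $Q$ have a positive continuous density, and let $S_f\#\gamma=Q$. Since the vectors with several preimages form a null set,
$$Q(\Gamma_f(A))=\gamma(A)\quad\text{for compact }A .$$
Both densities are locally bounded above and below. The regularity theorem therefore applies in the interior of every chart. Hence $S_f$ is continuous off the origin, and the sets $\Gamma_f(x)$ are pairwise disjoint.

The compact convex set $\Gamma_f(0)$ has zero area. Suppose it is a segment $[c-ae,c+ae]$, with $a>0$ and $|e|=1$. Let
$$H_\varepsilon=\{y:\ |\langle y-c,e\rangle|\le a/2,\ \ |\langle y-c,ie\rangle|\le\varepsilon\}.$$
Apply (13) with the origin and both endpoints. It shows that $S_f^{-1}(H_\varepsilon)$ lies in the double cone
$$|\langle x,e\rangle|\le(2\varepsilon/a)\,|\langle x,ie\rangle| .$$
This preimage also misses any fixed annulus $\eta\le|x|\le1/\eta$ once $\varepsilon$ is small, because the image of that annulus is compact and disjoint from $\Gamma_f(0)$. Its Gaussian measure is therefore $o(\varepsilon)$. But $Q(H_\varepsilon)$ is at least a constant times $\varepsilon$, a contradiction. So $\Gamma_f(0)$ is a point and $S_f\in\mathcal C$.

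Finally, suppose $|x_n|\to\infty$, $x_n/|x_n|\to\theta$ and $|S_f(x_n)|\le\rho$. Then (13) gives $\langle S_f(x),\theta\rangle\le\rho$ for all $x$, contradicting the full support of $Q$. Thus $S_f$ is proper. Its range is open and closed, so it is a homeomorphism of the plane. Universality follows as well. ∎

### D. Convexity, stability and absence of a reference variable

We use McCann's change of variables [24, Theorem 4.4]. The gradient of a convex $\phi$ pushes a density $p$ to a density exactly when the Alexandrov Hessian of $\phi$ is invertible $p$-a.e. The new density at $\nabla\phi$ is then $p/\det\nabla^2\phi$.

Apply this on two complementary charts, whose images overlap in a null set. For $q=e^{-V}$ and $p$ the density of $\gamma$, we get
$$D(S_f\#\gamma\,\|\,Q)=\mathbb E\big[V(S_f)-\log\det\nabla_Z^2\phi-\log\det J_Z+\log p\big], \tag{14}$$
with $+\infty$ allowed. If $V$ is convex, the integrand is convex in $f$. So $\mathcal C$ is KL-convex.

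*Proof of Theorem IV.1(ii).* Let $V$ be finite and strictly convex. Two different maps $S_f$ with law $Q$ would have a midpoint with negative divergence, by (14). The solution is therefore unique. It is continuous by part (i), so Lemma IV.2 gives stability.

Now let $Q$ be a rank-one centered Gaussian in the direction $u=e^{i\beta}$. Any solution has the form $S_f=tu$. In each chart, $t$ is a nondecreasing function of $\langle u,Z\rangle$. It follows that $t$ is globally a nondecreasing function of
$$\tau_u=\langle u,Z\rangle,\qquad \alpha\in[\beta-\pi/2,\ \beta+3\pi/2].$$
The function $\tau_u$ is continuous across the cut, where it vanishes. Its law has no atoms and has full support. So $t$ is a uniquely determined, continuous, strictly increasing function of $\tau_u$. Lemma IV.2 again gives stability. ∎

*Proof of Theorem IV.1(iii).* Let Gaussian targets tend to $N(0,uu^T)$, for $u$ in a countable dense set. By the preceding proof, almost every pair in a chart satisfies
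$$\langle u,R(x)-R(x')\rangle\,\langle u,Z(x)-Z(x')\rangle\ge0$$
for all these $u$. Hence the two differences are parallel.

Fix two generic points of the chart. Almost every other value of $R$ is determined by intersecting two lines through their images. It follows that $R=aZ+b$ a.e. on the chart, for some $a\in\mathbb R$ and $b\in\mathbb R^2$.

Overlapping charts with compatible angles have the same $a$ and $b$. After one full turn,
$$aZ+b=ae^{2\pi\kappa}Z+b .$$
Thus $a=0$, and $R$ is a.e. constant. ∎

## V. Discussion

Optimal transport entered [1] as a way to prove that a convex restriction loses no solution. Theorem II.3 reverses that implication. In dimension at least three, a universal and stable convex restriction already contains a reference variable from which its solutions are optimal. For Gaussian priors, Theorem III.1 and Corollary III.3 identify the alternatives that reach Gaussian targets linearly. A constraint such as bandedness that leaves fewer than $d(d+1)/2$ free Jacobian entries must give up convexity or exactness on some log-concave posterior.

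Two questions remain open. We have not classified formulations that are neither stable nor linear on Gaussians. A complete answer would have to account for constructions such as the Gauss-map transport of [25] and, once discontinuous maps are allowed, the recursive splittings of [11]. Nor have we classified the planar formulations. Theorem IV.1 places one dilation singularity in the reference plane, and it is natural to ask which other configurations give exact and stable convex inference.
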